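# Direct Cause: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Eberhardt gave two causal models on five binary variables, two of them hidden, that differ in one direct causal relation. They agree under every surgical intervention on the observed variables, yet a soft intervention tells them apart. We give a short proof for the same models. Where their parameters differ, one hidden variable is merely noise in the outcome, and surgery cannot change this. The seven experimental regimes therefore reduce to checking one average. We also recover the general conditions for such a pair when the two models share all mechanisms but that of the outcome.

## 1. Introduction

Woodward (2003) explains direct causation in terms of what happens to one variable when a second is manipulated and the rest are held still. Eberhardt (2013a) showed that this test can miss a causal arrow which a gentler experiment on the same variables would find.¹ His paper has no numbered theorem. Its main result is this example, which we state as Theorem 2.

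Eberhardt's proof lists seven distributions, extracts four polynomial equations from them, and reports the solution of the system. We observe instead that the property which hides the arrow survives surgery. Only one distribution then needs to be examined, and no system needs to be solved. The whole proof is in Section 3. The later sections recover the supplementary claims about general parameters, measure zero and deterministic models. No result of the original paper is assumed.

¹ We follow the text and numbering of the preprint. See also Eberhardt (2014).

## 2. Interventionism

We use causal Bayes nets (Spirtes et al., 2000; Pearl, 2000) on the binary variables $V^*=\{u,v,x,y,z\}$, of which only $V=\{x,y,z\}$ are observed. A *model* consists of five probability tables, and its joint distribution is their product

$$p(u)\,p(v)\,p(x\mid u)\,p(y\mid v,x)\,p(z\mid u,v,x,y).$$

We write the table of $z$, and its average over $v$, as

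$$q(u,v,x,y)=p(z=1\mid u,v,x,y),\qquad \bar q(u,x,y)=\sum_v p(v)\,q(u,v,x,y).$$

An intervention replaces the table of its target, and so produces another model. It is *surgical* if the new table ignores the target's parents, and *soft* otherwise. An *experiment* intervenes surgically on a subset of $V$, the empty subset being passive observation. Two models are *indistinguishable* if they give $(x,y,z)$ the same distribution in every experiment.²

**Definition 1 (Direct Cause, after Woodward, 2003, p. 55)** *Relative to a set of variables containing $r$ and $s$, the variable $r$ is a direct cause of $s$ if, with the other members of the set surgically fixed at suitable values, the distribution of $s$ depends on the value to which $r$ is set.*

Fixing all variables but $s$ selects one row of the table of $s$. So relative to $V^*$, the direct causes of a variable are exactly the arguments on which its table depends.

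Call a model a *triangle* if neither $u$ nor $v$ is constant and every table depends on all of its conditioning variables. Call it a *chain* if the same holds except that $q$ does not depend on $x$. A chain has the arrows

$$x\to y\to z,\qquad x\leftarrow u\to z,\qquad y\leftarrow v\to z,$$

and a triangle has $x\to z$ as well.

² A correlated randomization of several targets is a mixture of experiments that fix their values, so it is covered too.

## 3. Experimental Indistinguishability

Let $p(u=1)=0.3$ and $p(v=1)=0.4$. Model $C$ has the arrows of a chain. Each of $x,y,z$ equals 1 with probability $0.8$ if at least one of its parents equals 1, and with probability $0.2$ otherwise. Model $T$ is obtained by changing the two entries of $q$ at $u=x=y=1$:

| | $v=1$ | $v=0$ |
|---|---|---|
| $q_C(1,v,1,1)$ | 0.8 | 0.8 |
| $q_T(1,v,1,1)$ | 0.65 | 0.9 |

These are exactly the strictly positive parameters in Figure 2 of Eberhardt (2013a).

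**Theorem 2 (Eberhardt)** *For these models:*

*(a) $T$ is a triangle and $C$ is a chain. In particular, relative to $V^*$, $x$ is a direct cause of $z$ in $T$ but not in $C$.*

*(b) $T$ and $C$ are indistinguishable.*

*(c) Relative to $V$, $x$ is a direct cause of $z$ in neither model.*

*(d) The soft intervention that moves $p(y=1\mid v=1,x=1)$ from $0.8$ to any other value gives them different distributions over $V$.*

*Why does no experiment notice the change?*

The change applies only when $x=1$, and then $y$ ignores $v$. This leaves $z$ as the only variable that responds to $v$, so only its average response can be seen. Surgery cannot make $y$ start responding to $v$. The following lemma says this precisely.

**Lemma 3** *Two models that differ only in the table of $z$ are indistinguishable if, for some $a\in\{0,1\}$,*

*(i) $p(y\mid v,x=a)$ does not depend on $v$, and*

*(ii) the models have the same $q$ at $x\ne a$ and the same $\bar q$ at $x=a$.*

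**Proof.** An experiment that targets $z$ makes the models identical. Any other experiment preserves the hypotheses, because neither (i) nor (ii) involves the table of $x$, and a surgically set $y$ ignores $v$. It therefore suffices to prove that the hypotheses force equal passive distributions. We have

$$p(u,x,y,z=1)=p(u)\,p(x\mid u)\sum_v p(v)\,p(y\mid v,x)\,q(u,v,x,y).\tag{1}$$

If $x\neq a$, the two sums agree term by term. If $x=a$, the factor $p(y\mid v,a)$ comes out of the sum and leaves the common value $\bar q$. The case $z=0$ follows since the models share $p(u,x,y)$. ∎

**Proof of Theorem 2.** (a) In $C$, start with all parents of a variable at 0 and switch any one of them to 1. The table entry moves from $0.2$ to $0.8$. The same comparisons work in $T$, taking $x=0$ in the table of $z$. In addition, $q_T(1,1,1,1)\ne q_T(1,1,0,1)$.

(b) Apply Lemma 3 with $a=1$. Condition (i) holds because $p(y=1\mid v,x=1)=0.8$ for both values of $v$. Condition (ii) holds because

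$$0.4\times0.65+0.6\times0.9=0.8.$$

(c) With $x$ and $y$ fixed in $C$, the probability of $z=1$ is $\sum_{u,v}p(u)p(v)\,q_C(u,v,x,y)$, which does not depend on $x$. By (b), the same is true in $T$.

(d) Before the intervention, the models agree on $p(x=y=z=1)$. Adding $\varepsilon\neq0$ to the parameter affects only the term $v=1$ of (1), where the models differ only for $u=1$. Afterwards, the probability in $T$ minus that in $C$ is therefore

$$0.3\times0.8\times0.4\times\varepsilon\times(0.65-0.8)\neq0.\qquad∎$$

The conditions in Lemma 3 are Eberhardt's, who obtains them in coordinates as the solution of his equations. The supplement to Eberhardt (2013b) also compares experimental distributions one at a time. What we add is that the conditions are preserved by surgery and can be used directly. Condition (i) is a *context-specific independence* (Boutilier et al., 1996). That such an independence can switch off a confounder is a known idea, used by Tikka et al. (2019) to identify causal effects.

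## 4. Faithfulness

When $x$ and $y$ are randomized independently in $T$, the variables $x$ and $z$ are independent despite the arrow between them. Faithfulness thus fails in an experiment, although it holds among the observed variables under passive observation.³

Eberhardt attributes this failure to averaging over hidden variables. Crediting Dominik Janzing, he compares it with an outcome that is a noisy *xor* of its cause and a hidden fair coin. That example is smaller, but it has no counterpart of Theorem 2(d), since no change to the distribution of the cause reveals the arrow.

He also asks how widespread pairs like $T$ and $C$ are. Lemma 3 accounts for all of them.

**Proposition 4** *Say that a triangle and a chain are twins if they differ only in the table of $z$ and are indistinguishable.*

*(a) A triangle and a chain that differ only in the table of $z$ are twins if and only if (i) and (ii) hold for some $a$.*

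*(b) A chain has a twin if and only if (i) holds for some $a$.*

*(c) The triangles that have a twin form a set of Lebesgue measure zero in the space of table entries. So do the triangles in which $x$ is not a direct cause of $z$ relative to $V$.*

The proof is in Appendix A. The twin in (b) takes no calculation to find: when $x=a$, let $z$ consult an independent copy of $v$.

³ This side remark of Eberhardt's is not used in our proofs, but here is a check. For $x=0,1$ respectively, $p(y=1\mid x)=0.44,\ 0.8$ and $p(z=1\mid x,y=0)=52/155,\ 317/475$, while $p(z=1\mid x,y=1)=0.8$ for both. Hence $p(z=1\mid x)\approx0.54,\ 0.77$ and $p(y=1\mid x,z=1)\approx0.65,\ 0.83$. Each pair of observed variables is therefore dependent, both marginally and given the third.

## 5. Interventions

Lemma 3 also explains which soft interventions fail. If the tables of $x$ and $y$ are changed in the same way in $T$ and $C$, and $y$ still ignores $v$ when $x=1$, the models remain indistinguishable. This covers the failures that Eberhardt records: any soft intervention on $x$, with or without holding $y$ fixed, and any change to $p(y=1\mid v=1,x=0)$.

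It also covers any nudge that computes the new value of $y$ from $x$, the natural value of $y$, and independent randomness. Suppose that at $x=1$ the nudge outputs 1 with probability $\alpha$ if the natural value is 1, and with probability $\beta$ if it is 0. The new table entry is then $0.8\alpha+0.2\beta$ for both values of $v$.

An intervention on $y$ can thus succeed only by making $y$ respond to $v$ in a context where it did not before. Appendix B gives the exact criterion.

## 6. Implications for Causal Discovery

The two hidden variables play different roles. The proof of Lemma 3 never sums over $u$ and allows any table for it. So $T$ and $C$ would still agree in every surgical experiment if $u$ could be observed and manipulated.

Access to $v$ alone exposes the arrow. With $v=y=1$ fixed in $T$, switching $x$ from 0 to 1 moves the probability of $z=1$ from $0.8$ to $0.3\times0.65+0.7\times0.8=0.755$.

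## 7. Conclusion

Eberhardt's arrow is hidden because it alters only how $z$ uses a noise variable, in a context where nothing else uses that variable. Surgical interventions on the observed variables can only remove dependences, so they leave the arrow hidden. A soft intervention can create a dependence, and so can reveal it.

## Appendix A. Constraints for Twins

We prove Proposition 4. For the converse of Lemma 3 we need one fact. Let $w$ be a non-constant binary random variable, and let $f,g$ be real functions with $g(0)\ne g(1)$. Then

$$E[f(w)]=E[g(w)f(w)]=0\quad\Longrightarrow\quad f=0.\tag{2}$$

Indeed, $0=E[(g(w)-g(0))f(w)]=p(w=1)\,(g(1)-g(0))\,f(1)$. So $f(1)=0$, and then $f(0)=0$.

**(a)** Sufficiency is Lemma 3. For necessity, let $D$ be the triangle's $q$ minus the chain's $q$, and fix values of $x$ and $y$. Put

$$f_1(u)=\sum_v p(v)\,D(u,v,x,y),\qquad f_2(u)=\sum_v p(v)\,p(y\mid v,x)\,D(u,v,x,y).$$

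Take $j=1$ if $y$ is set to its given value, and $j=2$ if it is left alone. By (1), the two probabilities of $(x,y,z=1)$ differ by $E[f_j(u)]$ if $x$ is set to its given value, and by $E[p(x\mid u)f_j(u)]$ if it is left alone. For twins all these differences vanish. Since $p(x\mid u)$ depends on $u$, (2) gives $f_1=f_2=0$.

The equation $f_1=0$ says that the averages $\bar q$ agree. Applying (2) again, now with $w=v$, shows that $D$ vanishes at each value of $x$ at which $y$ does not ignore $v$. But $D$ is not identically zero, since only the triangle's $q$ depends on $x$. So (i) holds for some $a$. It fails at the other value of $x$, because the table of $y$ depends on $v$. Hence $D$ vanishes there, and (ii) holds.

**(b)** Necessity follows from (a). Conversely, take a chain satisfying (i). Keep $q$ at $x\ne a$, and replace it by $\bar q$ at $x=a$. The new model is indistinguishable from the chain by Lemma 3. The unchanged half of its table depends on $u$, $v$ and $y$. The changed half does not depend on $v$, so the two halves differ and the table depends on $x$. The new model is therefore a triangle.

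**(c)** By (a), the first set lies in the union of the two hyperplanes defined by (i). Members of the second set satisfy

$$\sum_{u,v}p(u)p(v)\,[q(u,v,1,1)-q(u,v,0,1)]=0.$$

This determines $q(1,1,1,1)$ from the other entries, so the set is null by Fubini's theorem. ∎

In Eberhardt's notation, (i) reads $t_5=t_7$ for $a=1$ and $t_6=t_8$ for $a=0$. For $a=1$ and $y=1$, (ii) gives

$$t_2(t_9-t_{11})+(1-t_2)(t_{13}-t_{15})=0,\qquad t_2(t_{17}-t_{19})+(1-t_2)(t_{21}-t_{23})=0.$$

Together with $t_5=t_7$, these are the constraints numbered (2) in his Appendix A.

## Appendix B. Soft Interventions

In the models $T$ and $C$ of Section 3, replace the tables of $x$ and $y$ by arbitrary common tables $p'(x\mid u)$ and $p'(y\mid v,x)$. By (1), the probability of $x=y=z=1$ in $T$ minus that in $C$ becomes

$$0.018\;p'(x=1\mid u=1)\,\big[p'(y=1\mid v=0,x=1)-p'(y=1\mid v=1,x=1)\big].$$

The difference at $x=y=1$, $z=0$ is the negative of this, and all other outcomes have equal probabilities. The intervention therefore separates the models exactly when this product is nonzero.

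For Eberhardt's change from $0.8$ to $0.85$, the product is $-0.00072$. This matches the difference between his values $0.24856$ and $0.24928$.

## Appendix C. Deterministic Parameterizations

Let $u$ and $v$ be fair coins, $x=1-u$ and $y=v\vee x$. With $\oplus$ denoting *xor*, Eberhardt's deterministic tables are

$$z=1-uyv\quad\text{(chain)},\qquad z=1-uy\,(v\oplus x)\quad\text{(triangle)}.$$

Each formula depends on every variable appearing in it, and the two formulas for $z$ agree at $x=0$. At $x=1$, the variable $y$ ignores $v$, and the triangle merely turns over a fair coin, which leaves $\bar q$ unchanged. Lemma 3 shows that the models are indistinguishable.

Eberhardt remarks that both coins must be fair if they are non-constant. For $v$ this is correct, by Proposition 4(a). For $u$ it is not needed, since the argument just given allows any distribution.
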